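# Facets of the Planar k-Connected Spanning Subgraph Polytope for k = 3, 4, 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planar $k$-augmentation problem asks for the fewest edges whose addition makes a planar graph $k$-connected and keeps it planar. It is a linear optimization problem over the planar $k$-connected spanning subgraph polytope $k\text{-}\mathcal{NCPLS}(K_n)$. Mutzel proved that for $k=2$ this polytope inherits every facet of the planar subgraph polytope $\mathcal{PLS}(K_n)$. We study the higher connectivities $k=3,4,5$.

For $k=3$ and $n\ge6$, a facet whose support misses a node is inherited if and only if it is not the Euler inequality of a clique on $n-1$ nodes. Every facet with triangle-free support is inherited as well. Some condition on spanning supports is needed: for all large $n$ we construct a facet of $\mathcal{PLS}(K_n)$ with spanning support that is not inherited.

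For $k=4,5$ we give a sufficient facet condition for valid inequalities on $m\ge5$ nodes, provided $n\ge91m$. For $k=4$ it characterizes the inherited facets in this range, and we determine the Kuratowski inequalities among them. For $m\ge545$ and $n\ge91m$, the Euler inequality becomes a facet when its right-hand side is lowered to $3m-3-k$.

## 1 Introduction

Several drawing methods for planar graphs require a triconnected or four-connected input. Other graphs must first be augmented, and the added edges must respect planarity. Minimizing their number is the *planar $k$-augmentation problem*. Since a planar graph has a node of degree at most five, only $k\le5$ is of interest.

Kant showed that the problem is NP-hard for $k=2$ [Kan93]. Akitaya et al. proved NP-completeness for $k=3,4,5$, even for $(k-1)$-connected inputs [A+25]. Biedl, Kant and Kaufmann studied when a four-connected augmentation exists [BKK97].

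A polyhedral approach was proposed by Jünger and Mutzel [JM95]. Let $\mathcal{PLS}(K_n)$ be the convex hull of the incidence vectors of the planar subgraphs of $K_n$. Let $k\text{-}\mathcal{NCPLS}(K_n)$ be the convex hull of those that are also spanning and $k$-node-connected. Planar $k$-augmentation and the maximum planar $k$-connected spanning subgraph problem are both linear programs over the second polytope.

Many facets of $\mathcal{PLS}(K_n)$ are known [JM96, Mut94, Hic08]. We call such a facet *inherited* if its inequality also defines a facet of $k\text{-}\mathcal{NCPLS}(K_n)$. The main theorem of [Mut95] says that all facets are inherited for $k=2$. De Simone and Jünger continued the study of that case [DJ97]. We know of no earlier facet results for $k\ge3$. As the polytopes are nested, inheritance for some $k\ge3$ implies inheritance for $k=2$.

Like the proof in [Mut95], ours completes planar graphs by edges with coefficient zero. The new difficulty is that deleting such an edge from a triangulation can destroy triconnectivity, and facets can be lost in this way. For $k=3$ and $n\ge6$ we determine all lost facets whose support is not spanning (Theorem 4), and show that no facet with triangle-free support is lost (Theorem 5). We also settle every class of planarity facets listed in [Mut95] (Corollary 1). For large $n$, a facet with spanning support can be lost (Theorem 6). For $k=4,5$ our facet results concern inequalities on at most $n/91$ nodes (Theorems 7–9).

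Section 2 recalls the planar subgraph polytope, and Section 3 collects facts on triangulations. Section 4 contains the inheritance theorems for $k=3$, and Section 5 the counterexample. Section 6 treats $k=4$ and $k=5$.

## 2 The Planar Subgraph Polytope

Throughout, $K_n=(V,E)$ with $n\ge6$, and we omit $K_n$ from the names of the polytopes. Subgraphs are identified with their edge sets. We write $x(F)=\sum_{e\in F}x_e$, $E(W)$ for the edges inside $W\subseteq V$, and $\delta(v)$ for the edges at $v$. The *support* of $c^Tx\le c_0$ is the graph formed by the edges with $c_e\ne0$.

**Theorem 1 [JM96].** *The polytope $\mathcal{PLS}$ has dimension $|E|$. The following inequalities define facets:*

- *the trivial inequalities $x_e\ge0$ and $x_e\le1$;*
- *the Kuratowski inequalities $x(K)\le|K|-1$, where $K$ is a subdivision of $K_5$ or $K_{3,3}$;*
- *the Euler inequalities $x(E(W))\le3|W|-6$, where $|W|\ge5$;*
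- *the bipartite Euler inequalities $x(K_{p,q})\le2(p+q)-4$, where $p,q\ge3$.*

Three further classes appear in [Mut94]; see [Mut95, Theorems 2–4]. We number their nodes modulo $m$. The *$s$-chorded cycle inequalities* have support edges $\{j,j+1\}$ and $\{j,j+s\}$, where $s\ge3$, $m\ge2s+2$ and $s\nmid m$. The *Möbius ladder inequalities* have support edges $\{j,j+1\}$ and $\{j,j+m/2\}$, where $m\ge6$ is even. Both supports are triangle-free. After renumbering, the *odd ladder inequalities* read
$$\sum_j x_{j,j+1}+(m-4)\sum_j x_{j,j+2}\le(m-2)^2\qquad(m\ge5\text{ odd}).$$

**Theorem 2 [Mut95].** *The support of a nontrivial facet of $\mathcal{PLS}$ is biconnected. Every facet-defining inequality of $\mathcal{PLS}$ defines a facet of $2\text{-}\mathcal{NCPLS}$.*

Subgraphs of planar graphs are planar, so a facet $c^Tx\le c_0$ other than $x_e\ge0$ has $c\ge0$ and $c_0>0$. We denote its support by $S$ and call the other edges *zero edges*. A planar set $F$ is *tight* if $c(F)=c_0$. We use three observations freely.

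1. A tight set stays tight when zero edges are deleted, or when edges are added without violating planarity. Any edge so added is a zero edge.
2. Every edge $e$ lies in a tight set, since the facet is not contained in the hyperplane $x_e=0$.
3. If $F$ is tight, then $F\cap S$ connects all nodes of $S$. Otherwise an edge of $S$ could be added to $F\cap S$ between two components, which would violate validity.

Our facet proofs are indirect. A valid inequality with $c\neq0$ defines a facet of a full-dimensional polytope exactly when every equation $d^Tx=d_0$ satisfied by its tight vertices is a multiple of $c^Tx=c_0$.

## 3 Triangulations and Connectivity

A *triangulation* is a maximal planar graph with at least four nodes, drawn on the sphere. It is triconnected, and on $m$ nodes it has $3m-6$ edges and $2m-4$ faces. Every plane graph with at least four nodes extends to a triangulation on the same nodes without changing the drawing.

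Let $uv$ be an edge of a triangulation $T$, with incident faces $uva$ and $uvb$. We call $a,b$ the *apexes* of $uv$. If $ab\notin T$, then $uv$ is *flippable*, and its *flip* $T-uv+ab$ is again a triangulation.

**Lemma 1.** *If a triangulation $T$ and its flip $T'=T-uv+ab$ are $k$-connected, so is $T-uv$. In particular, deleting a flippable edge leaves a triconnected graph.*

*Proof.* A separator of $T-uv$ with fewer than $k$ nodes must separate $u$ from $v$. It therefore contains $a$ and $b$, and so it also separates $T'$. □

In the next lemma, the flippability statements are standard (see [GUW01]), and part (c) uses Whitney's reflection at a separating pair [Whi33].

**Lemma 2.** *Let $T$ be a triangulation with at least five nodes, and let $uv$ be an edge whose apexes $a,b$ are adjacent.*

*(a) The set $\{a,b\}$ separates $u$ from $v$ in $T-uv$, and $ab$ is flippable.*

*(b) If $u$ has degree at least four, then $ua$ and $ub$ are flippable.*

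*(c) Some triangulation on the same nodes contains $T-uv$ and has $abu$ as a face.*

*Proof.* The $K_4$ on $u,v,a,b$ divides the sphere into the faces $uva$ and $uvb$ and two discs $D_u$ and $D_v$, bounded by $abu$ and $abv$. This gives the separation in (a). The edge $ab$ has one apex in each disc. At least one disc has interior nodes, and its apex is then an interior node. Hence the two apexes are not adjacent.

If $u$ has degree at least four, $D_u$ is not a face. The apexes of $ua$ are then $v$ and an interior node of $D_u$, which are not adjacent. The same holds for $ub$, proving (b).

For (c), assume that $D_u$ is not a face, and let $p$ be the apex of $ab$ in $D_u$. The part of $D_u$ bounded by the cycle $aubp$ meets the rest of $T-uv$ only in $a$ and $b$. Reflect this part, keeping $a$ and $b$ fixed. Now $abu$ and $apbv$ are faces, and we add $pv$. □

## 4 Inheriting Facets for k = 3

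We begin with the dimension.

**Theorem 3.** *For $n\ge6$, the polytope $3\text{-}\mathcal{NCPLS}$ has dimension $|E|$, and each inequality $x_e\ge0$ defines a facet.*

*Proof.* The wheel with rim $1,\dots,n-1$ is planar and triconnected, both with and without the chord $13$. It contains neither $14$ nor $24$. By symmetry, for any two distinct edges $e,f$ there are two vertices of the polytope that have $x_e=0$ and differ only in coordinate $f$. Both claims follow. □

For the rest of this section, $c^Tx\le c_0$ is a facet of $\mathcal{PLS}$ with $c\ge0$. We call an equation $d^Tx=d_0$ *admissible* if all tight triconnected spanning graphs satisfy it.

**Lemma 3.** *(a) If every admissible equation vanishes on the zero edges, then the facet is inherited for $k=3$.*

*(b) Let $d^Tx=d_0$ be admissible, and let $uv$ be a zero edge with $d_{uv}\ne0$. In every tight triangulation $T$ of $V$ containing $uv$, the apexes of $uv$ are joined by an edge of $T\cap S$.*

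*Proof.* (a) Every tight set $F$ extends by zero edges to a tight triangulation $T$, so $d(F)=d(T)=d_0$. Since we started with a facet of $\mathcal{PLS}$, the equation is a multiple of $c^Tx=c_0$.

(b) By Lemma 1, $d$ vanishes on every zero edge that is flippable in some tight triangulation. So the apexes $a,b$ are adjacent in $T$. If $ab$ were a zero edge, we could flip it by Lemma 2(a). This would give a tight triangulation in which $uv$ is flippable. □

The next theorem decides inheritance for every facet whose support is not spanning.

**Theorem 4.** *Let $n\ge6$, and consider a facet of $\mathcal{PLS}$ whose support misses a node $w$. It is inherited for $k=3$ if and only if it is not given by the Euler inequality on $V\setminus\{w\}$.*

*Proof.* Put $W=V\setminus\{w\}$. The Euler inequality on $W$ is the sum of $x(E)\le3n-6$ and $-x(\delta(w))\le-3$. Both are valid for the full-dimensional polytope $3\text{-}\mathcal{NCPLS}$, so their sum is not a facet.

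Consider any other facet whose support misses $w$. By Theorem 3 we may assume $c\ge0$. There is a zero edge inside $W$. Otherwise every tight set would induce a triangulation on $W$, and our facet would be the Euler facet.

Let $d^Tx=d_0$ be admissible, and put $h(y)=d_{wy}$ for $y\in W$. For a triangle $f$, let $h(f)$ be the sum of $h$ over its nodes. Inserting $w$ into a face $f$ of a tight triangulation $R$ of $W$ gives
$$d(R)+h(f)=d_0.\tag{1}$$

Let $uv$ be any zero edge inside $W$. Choose a tight triangulation $R$ of $W$ containing it, and let $a,b$ be its apexes. Then
$$R^*=R-uv+\{wu,wv,wa,wb\}$$
is a tight triangulation of $V$ in which $wa$ and $wb$ are flippable. Hence $h(a)=h(b)=0$. Comparing $d(R^*)=d_0$ with (1) for $f=uva$ gives $d_{uv}=h(b)=0$. Thus $d$ vanishes on all zero edges inside $W$.

Keep one such edge $uv$ and its triangulation $R$. We claim that $h(u)=h(v)=0$. If $ab\notin R$, this holds because $wu$ and $wv$ are flippable in $R^*$. If $ab\in R$, Lemma 2(c) gives a triangulation $R'\supseteq R-uv$ of $W$ with face $abu$. It is tight and differs from $R$ only in zero edges, so $d(R')=d(R)$. By (1), $h(abu)=h(uva)$, and hence $h(v)=h(b)=0$. Symmetrically, $h(u)=0$.

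So $h$ vanishes on the nodes of one face of $R$. By (1), $h(f)=0$ for every face of $R$. Passing from face to adjacent face shows that $h=0$ on $W$, and Lemma 3(a) applies. □

When the support is spanning, there is no free node to move between faces. We then use flips to reduce the two ends of a zero edge to leaves, and move these instead.

**Theorem 5.** *For $n\ge6$, every facet of $\mathcal{PLS}$ with triangle-free support is inherited for $k=3$.*

*Proof.* By Theorem 4 we may assume that $S$ is spanning. Suppose that an admissible equation has $d_{uv}\ne0$ for a zero edge $uv$. Choose a tight set $B\subseteq S$ such that $B+uv$ is planar. Then $B$ is connected and spanning, and every triangulation $T\supseteq B$ satisfies $T\cap S=B$.

Choose a triangulation $T\supseteq B+uv$ in which $u$ has minimum degree, and let $a,b$ be the apexes of $uv$. By Lemma 3(b), $ab\in B$. Hence one of $ua,ub$ is a zero edge. If $u$ had degree at least four, we could flip that edge by Lemma 2(b) and lower the degree of $u$. So $u$ has degree three in $T$ and is a leaf of $B$. By the same argument, $v$ is a leaf of $B$.

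Let $u',v'$ be the neighbours of $u,v$ in $B$. The graph $B'=B-u-v$ is connected and has at least four nodes.

Suppose that $u'$ and $v'$ are distinct and not adjacent in $B$. Then $B'+u'v'$ is planar, because $B+uv$ is a subdivision of it. Replace the edge $u'v'$ by two faces $uvu'$ and $uvv'$, and complete to a triangulation. Lemma 3(b) gives $u'v'\in B$, a contradiction.

Hence $u'=v'$ or $u'v'\in B$. After exchanging $u$ and $v$ if necessary, there is an edge $u's$ of $B'$ such that $s$ has degree at least two in $B'$ and $v'\in\{u',s\}$. If $u'\ne v'$, take the edge $u'v'$. If $u'=v'$ and no such edge exists, then $B$ is a star. But $S$ is biconnected, and a star plus one edge is planar, so this contradicts tightness.

Embed $B'$, and let $z$ follow $u'$ in the rotation at $s$. In the face along the path $u'sz$, join $v$ to $u',s,z$, and then join $u$ to $u',v,z$. The resulting plane graph contains $B+uv$ and has the faces $uvu'$ and $uvz$. After completing it to a triangulation, Lemma 3(b) gives $u'z\in S$. So $u'sz$ is a triangle of $S$, a contradiction. Lemma 3(a) finishes the proof. □

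We can now settle all classes from Section 2.

**Corollary 1.** *Let $n\ge6$. Every trivial, Kuratowski, Euler, bipartite Euler, $s$-chorded cycle, Möbius ladder or odd ladder inequality that defines a facet of $\mathcal{PLS}$ defines a facet of $3\text{-}\mathcal{NCPLS}$, unless it is an Euler inequality on $n-1$ nodes.*

*Proof.* Theorems 4 and 5 leave three cases, all with spanning support. The Euler inequality on $V$ has no zero edges, so Lemma 3(a) applies. For the other two, fix an admissible equation.

*Odd ladders.* Here $S$ is the square of an $n$-cycle, which is four-connected [Har62]. So $B=S-\{n-1,1\}$ is triconnected. Its weight is $(n-2)^2$. It arises from the strip of triangles $\{j,j+1,j+2\}$, $0\le j\le n-2$, by identifying $n$ with $0$. Hence $B$ is planar and has a face $0,2,4,\dots,n-1$. Since $n$ is odd, every zero edge $e$ is a chord of this face after a rotation of the numbering. Comparing $B$ with $B+e$ gives $d_e=0$.

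*Subdivisions $K$ of $K_5$.* Let $1,\dots,5$ be the branch nodes, and let $P_{ij}$ be the path replacing $ij$. Suppose that $d_{uv}\ne0$ for a zero edge $uv$.

First let $u$ and $v$ lie on a common subdivided triangle, say $123$. Delete an edge $f$ of $P_{14}$. This triangle bounds a face in some embedding of $K-f$, so $K-f+uv$ is planar. By Lemmas 3(b) and 2(a), the two ends of some edge of $K-f$ separate $u$ from $v$ in $K-f$. But $u$ and $v$ lie in the subdivision of the triconnected graph $K_5-14$. Such a subdivision stays connected when one node, or two adjacent nodes, are deleted. This is a contradiction.

Otherwise $u$ and $v$ are inner nodes of disjoint paths, say $P_{12}$ and $P_{34}$. Delete the edge leaving $u$ towards $2$, and draw the remaining path from $1$ to $u$ inside the face $134$. Join $u$ to $v$ and to the two neighbours $a,b$ of $v$ on $P_{34}$, so that $uva$ and $uvb$ are faces. Completing to a triangulation contradicts Lemma 3(b), since $ab\notin K$. □

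## 5 A Facet That Is Not Inherited

One might expect the Euler inequalities on $n-1$ nodes to be the only exceptions for $k=3$. We show that they are not.

Partition $V$ into a single node $u$, four classes $X,Y,P,Q$ of size $N=\lfloor n/7\rfloor$, and a class $M$ containing the rest. Thus $|M|\ge3N-1$. The coefficient of an edge depends only on the classes of its ends:

| $c$ | $X$ | $Y$ | $P$ | $Q$ | $M$ | $u$ |
|---|---|---|---|---|---|---|
| $X$ | 0 | 6 | 5 | 1 | 3 | 0 |
| $Y$ | 6 | 0 | 1 | 5 | 3 | 0 |
| $P$ | 5 | 1 | 2 | 4 | 4 | 1 |
| $Q$ | 1 | 5 | 4 | 2 | 4 | 1 |
| $M$ | 3 | 3 | 4 | 4 | 4 | 0 |

The support is spanning. The table is invariant under exchanging $X$ with $Y$ and, at the same time, $P$ with $Q$.

**Theorem 6.** *For all sufficiently large $n$, the inequality $c^Tx\le12n-34$ defines a facet of $\mathcal{PLS}$, but not of $3\text{-}\mathcal{NCPLS}$.*

*Proof. Step 1: validity.* We count over faces, as for Euler inequalities and their generalizations (compare [CW18]). The *type* of a triangle avoiding $u$ is the triple of its classes. The following thirteen types have weight 12, and we call them *full*:
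$$XXY,\ XYY,\ XYP,\ XYQ,\ XYM,\ XPP,\ YQQ,\ XPM,\ YQM,\ PQM,\ PMM,\ QMM,\ MMM.$$
Up to symmetry, the remaining types have these weights:

| Type | Weight |
|---|---|
| $XXP,\ XPQ,\ XMM,\ PPQ,\ PPM$ | 10 |
| $XQM$ | 8 |
| $XXM,\ PPP$ | 6 |
| $XQQ$ | 4 |
| $XXQ$ | 2 |
| $XXX$ | 0 |

Every triangle containing $u$ has weight at most 6.

Let $T$ be a triangulation of $V$ in which $u$ has degree $g$. The face weights sum to $2c(T)$. If $g\ge4$, then
$$2c(T)\le12(2n-4-g)+6g\le24n-72.$$
If $g=3$, let $f$ be the triangle on the neighbours of $u$, and suppose that $j$ of them lie in $P\cup Q$. The faces at $u$ have total weight $c(f)+2j$. This is at most 16, since $j=3$ implies $c(f)\le10$. Therefore
$$2c(T)\le12(2n-7)+16=24n-68.$$

Since $c\ge0$, the inequality is valid. Moreover, $u$ has degree three in every tight triangulation. So every tight triconnected spanning graph satisfies $x(\delta(u))=3$, and the inequality is not a facet of $3\text{-}\mathcal{NCPLS}$.

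The count also shows that a triangulation $R$ of $V\setminus\{u\}$ yields a tight triangulation of $V$ in two situations:

- **(I)** All faces of $R$ are full, and $u$ is inserted into a face of type $XPP$, $YQQ$ or $PQM$.
- **(II)** One face of $R$ has type $PPQ$ or $PQQ$, all others are full, and $u$ is inserted into that face.

*Step 2: building triangulations.* Let $ALL'$ and $A'LL'$ be full types, where the letters denote classes that need not be distinct. For $j\ge2$, let $D(A,A';j)$ be the double wheel with hubs in $A$ and $A'$ and a rim of length $2j$ alternating between $L$ and $L'$. All its faces are full. We *glue* two triangulations by identifying two faces of the same type, respecting classes, and discarding that face.

Call two full types adjacent if they can be written as $ALL'$ and $A'LL'$. The resulting graph on the thirteen types is connected. Indeed, the first five types share $XY$, and we have the path $XYP,XPP,XPM,PQM,PMM,MMM$ and its mirror image.

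Let $H$ be a fixed triangulation whose nodes are assigned to classes, and let $f$ be a full face. For large $n$ we can *extend $H$ in $f$* to a triangulation of $V\setminus\{u\}$ as follows.

Starting at $f$, glue a chain of double wheels $D(A,A';2)$ along a walk through all full types. Then add the missing nodes one at a time, each with degree three. First insert the nodes of $M$ into $MMM$ faces, which produces at least $6N-O(1)$ such faces. Insert the nodes of $P$ and $Q$ into distinct $MMM$ faces. Finally insert the nodes of $X$ into $XYY$ faces and those of $Y$ into $XXY$ faces; each of these insertions recreates a face of the type it uses.

All faces replacing $f$ are full, and every full type occurs among them. The extension depends only on the type of $f$ and on the class sizes in $H$.

*Step 3: equations depend only on classes.* Let $d^Tx=d_0$ hold for all tight sets. Every zero edge occurs in a triangulation of kind (I), so $d$ vanishes on zero edges.

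Fix distinct nodes $r,r'$ in a class $A$, and put $\Delta(y)=d_{ry}-d_{r'y}$ for $y\ne r,r'$. Exchanging $r$ and $r'$ preserves tightness. Writing $\Gamma$ for neighbourhoods in a tight triangulation, we get
$$\sum_{y\in\Gamma(r)\setminus\{r'\}}\Delta(y)=\sum_{y\in\Gamma(r')\setminus\{r\}}\Delta(y).\tag{2}$$

Let $ALL'$ be full, and glue two copies of $D(A,A;2)$. Let $r,r'$ be the hubs of the first copy, with $r$ on the glued face. Then $\Gamma(r)=\Gamma(r')\cup\{y,y'\}$ for two further nodes $y\in L$ and $y'\in L'$. Extend in the face of the second copy opposite the glued face, and place $u$ inside the extension as in (I). Now (2) gives $\Delta(y)+\Delta(y')=0$. By symmetry, this holds for all distinct $y\in L$ and $y'\in L'$ outside $\{r,r'\}$.

If $L=L'$, it follows that $\Delta=0$ on $L$. In general, $\Delta=0$ on $L$ implies $\Delta=0$ on $L'$. Apply this to the following types in order:

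- for $A=X$: $XYY,XXY,XYP,XYQ,XYM$;
- for $A=P$: $PMM,PQM,XPM,XYP,XPP$;
- for $A=M$: $MMM,PMM,QMM,XPM,YQM$.

The cases $A=Y,Q$ are symmetric. Thus $\Delta$ vanishes on all five classes. Some triangulation of kind (I) has $u$ adjacent to $r$ but not to $r'$, so (2) also gives $\Delta(u)=0$. Hence $d_e$ depends only on the classes of the ends of $e$. We write $d_{AL}$ and $d_{uA}$ for these values, and $d(\tau)$ for the $d$-weight of a triangle of type $\tau$.

*Step 4: the equation is a multiple of $c^Tx=c_0$.* Let $\tau=ALL'$ and $\tau'=A'LL'$ be distinct full types. Along faces of type $\tau$, glue $D(A,A';3)$ to $D(A,A;2)$, and separately glue $D(A,A';2)$ to $D(A,A;3)$. The two results have the same class sizes. Their numbers of faces of types $(\tau,\tau')$ are $(12,6)$ and $(14,4)$. Extend both in the same way and insert $u$ as in (I). Summing over faces gives $d(\tau)=d(\tau')$.

After subtracting a multiple of $c^Tx=c_0$, we may therefore assume that $d(\tau)=0$ for all full types. The types $MMM,PMM,QMM,PQM,XXY$ give
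$$d_{MM}=d_{PM}=d_{QM}=d_{PQ}=d_{XY}=0.$$
With $t=d_{XM}$, the remaining types give
$$d_{YP}=d_{YQ}=t,\qquad d_{YM}=d_{XP}=d_{XQ}=-t,\qquad d_{PP}=2t,\qquad d_{QQ}=-2t.$$
Triangulations of kind (I) give $d_{uP}=d_{uQ}=d_0/2$.

Finally, join two adjacent nodes of $P$ to all nodes of a three-node path with classes $X,M,Q$. This triangulation has one face of type $PPQ$, and its other faces are full. Extending it in a full face yields situation (II), so $t+3d_0/2=d_0$. The mirror construction gives $-t+3d_0/2=d_0$. Thus $t=d_0=0$ and $d=0$. □

## 6 Inheriting Facets for k = 4 and k = 5

For $k\ge4$, a short separating cycle can prevent a tight set from having any $k$-connected completion. We therefore single out graphs without this obstruction.

**Definition 1.** Let $k\in\{4,5\}$. A plane graph is *$k$-clean* if every chordless cycle with fewer than $k$ nodes is a triangle bounding a face. A *$k$-patch* is a connected $k$-clean graph with at least five nodes that is not a triangulation. An edge of a $k$-clean triangulation is *free* if it is flippable and its flip is also $k$-clean.

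In a triangulation, every minimal separating node set induces a cycle that does not bound a face (see [Bay82]). So a $k$-clean triangulation with more than $k$ nodes is $k$-connected. By Lemma 1, it stays $k$-connected when a free edge is deleted.

Graphs without separating triangles are known to be induced subgraphs of four-connected triangulations [BP17, Lemma 3.1], based on [BKK97]. We also need the case $k=5$, a prescribed number of nodes, and free edges.

**Lemma 4.** *Let $H$ be a $k$-patch on $m$ nodes, and let $n\ge91m$. Then $H$ is an induced subgraph of a $k$-clean triangulation $T$ on $n$ nodes such that:*

1. *the triangular faces of $H$ are faces of $T$;*
2. *every node on a nontriangular face of $H$ is joined by a free edge to a node outside $H$;*
3. *some free edge has both ends outside $H$.*

*Proof.* While there is a cut node $s$, choose consecutive edges $sb,sz$ at $s$ that lie in different blocks. Join $b$ and $z$ through their common face by a new path of length four. At most $m-2$ such steps make the graph biconnected. Then add one *extra path* of length four or five across a nontriangular face. Call the result $H'$. It has at most $4m$ nodes, $7m$ edges and $3m$ faces, and all new cycles have length at least five.

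Fill each nontriangular face $v_1\dots v_\ell$ of $H'$ as follows. Choose integers $t_i\ge1$, and insert an *outer ring*, a cycle $y_1\dots y_L$ with $L=\sum_i(t_i+1)\ge8$. Join $v_i$ to $t_i+2$ consecutive ring nodes, the last one for $v_i$ being the first one for $v_{i+1}$. Add an *inner ring* $z_1\dots z_L$, with $z_j$ joined to $y_j$ and $y_{j+1}$. Finally add a *centre* joined to all $z_j$. This gives a triangulation $T$ satisfying property 1.

We show that $T$ is $k$-clean for every choice of the $t_i$. Let $Z$ be a chordless cycle with fewer than $k$ nodes.

- If $Z$ lies in $H'$, then it lies in $H$ and bounds a face.
- Suppose that $Z$ contains a centre and is not a face. Then it is a 4-cycle through an outer-ring node and its two inner-ring neighbours. These are adjacent, giving a chord.
- Suppose that $Z$ contains an inner-ring node $z$ but no centre. If $Z$ met $H'$, it would be a 4-cycle through both outer-ring neighbours of $z$, again giving a chord. So $Z$ lies in the two rings. They form the square of a cycle of length at least 16, and hence $Z$ is a face.
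- Otherwise $Z$ contains both nodes of $H'$ and outer-ring nodes. Let $J$ be a maximal subpath of $Z$ on an outer ring. If $J$ has three nodes, the fourth node of $Z$ is adjacent to both ends of $J$, and hence to its middle node, giving a chord. If $J$ has at most two nodes, its neighbours in $H'$ lie among two consecutive nodes $v_i,v_{i+1}$. When $J$ has one node, $Z$ is the face formed with $v_i,v_{i+1}$. When $J$ has two nodes, using both $v_i$ and $v_{i+1}$ would give a chord, so again $Z$ is a face.

With all $t_i=2$, a face of length $\ell$ receives $6\ell+1$ nodes. So $T$ has at most $4m+84m+3m=91m$ nodes. Every filled face receives an odd number of nodes, so the two lengths of the extra path give totals of different parity. Raising one $t_i$ by one adds two nodes. We can therefore reach exactly $n$ nodes with all $t_i\ge2$.

Flipping the edge from $v_i$ to its last ring neighbour replaces $(t_i,t_{i+1})$ by $(t_i-1,t_{i+1}+1)$. This edge is therefore free. That proves property 2, and taking $v_i$ inside the extra path proves property 3. □

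The lemma reduces the facet question to the nodes on which the inequality is supported.

**Theorem 7.** *Let $k\in\{4,5\}$, $W\subseteq V$, $m=|W|\ge5$ and $n\ge91m$. Let $c^Tx\le c_0$ be valid for $k\text{-}\mathcal{NCPLS}$, with nonempty support contained in $E(W)$. It defines a facet if*

*(i) the tight $k$-patches on $W$ affinely span the hyperplane $c^Tx=c_0$ in $\mathbb R^{E(W)}$, and*

*(ii) each node of $W$ lies on a nontriangular face of some tight $k$-patch on $W$.*

*For $k=4$, these conditions are also necessary if the inequality defines a facet of $\mathcal{PLS}$ and $W$ is the node set of its support.*

*Proof.* Lemma 4 extends every tight patch to a tight $k$-connected triangulation of $V$. Deleting a free edge and permuting $V$ shows that the polytope is full-dimensional.

Let $d^Tx=d_0$ hold on the face. Deleting the free edges of Lemma 4 and permuting $V\setminus W$ gives $d_e=0$ for every $e\notin E(W)$; here we use (ii). Hence all tight patches satisfy the equation, and (i) proves sufficiency.

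For necessity, let $G$ be a tight four-connected spanning plane graph, and put $H=G[W]$. Then $H$ is connected, by observation 3 in Section 2. Every triangle of $G$ bounds a face, so $H$ is 4-clean. Nodes outside $W$ cannot lie in triangular faces of $H$, since such a triangle would separate $G$. Thus $H$ is a 4-patch, and only nodes on its nontriangular faces have neighbours outside $W$.

If (i) fails, the face therefore satisfies a further equation supported in $E(W)$. If (ii) fails at $w$, it satisfies $x(\delta(w)\setminus E(W))=0$. In either case it is not a facet. □

For $k\ge4$, the Euler inequalities on proper subsets of $V$ are never tight. They can be strengthened as follows.

**Theorem 8.** *Let $k\in\{4,5\}$ and $5\le m=|W|<n$. Then*
$$x(E(W))\le3m-3-k$$
*is valid for $k\text{-}\mathcal{NCPLS}$. It defines a facet if $m\ge545$ and $n\ge91m$.*

*Proof.* Suppose that a $k$-connected spanning plane graph $G$ violates the inequality. Then $G[W]$ is a triangulation minus at most $k-4$ edges, so each of its faces has fewer than $k$ boundary nodes. One face contains a node outside $W$, and its boundary separates $G$. This is a contradiction.

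For the facet property, apply Lemma 4 to the wheel with $k$ spokes, obtaining a triangulation on $m+1\ge546$ nodes. Flip a free edge outside the wheel. The hub has degree $k$ in both triangulations. Deleting it gives two $k$-patches with $m$ nodes and $3m-3-k$ edges, which differ by exchanging two disjoint edges.

By symmetry, an equation satisfied by all tight patches has equal coefficients on any two disjoint edges of $E(W)$, and hence on all of $E(W)$. This proves (i), and (ii) follows by symmetry. □

Finally we apply Theorem 7 to the Kuratowski inequalities.

**Theorem 9.** *Let $K$ be a subdivision of $K_5$ or $K_{3,3}$ with $m$ nodes, and let $n\ge91m$.*

*(a) The inequality $x(K)\le|K|-1$ defines a facet of $4\text{-}\mathcal{NCPLS}$ if and only if $K$ is a subdivision of $K_{3,3}$, or a subdivision of $K_5$ that contains neither a triangle nor a $K_{2,3}$ on its branch nodes.*

*(b) It defines a facet of $5\text{-}\mathcal{NCPLS}$ if every original edge is subdivided at least twice.*

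*Proof.* Let $P_{ij}$ be the path replacing the edge $ij$. Every tight graph contains $K-f$ for some $f\in K$.

*Necessity in (a).* Suppose that $123$ is a triangle of $K$, and let $f\in P_{45}$. In every embedding of $K-f$, the nodes $4$ and $5$ lie on different sides of this triangle. So every tight four-connected graph satisfies $x_f=1$.

Now suppose that $K$ is triangle-free and that $1,2$ are both adjacent to $3,4,5$. Then $P_{12}$ has an inner node. Assume that a tight four-connected graph contains $K-f$ and the edge $12$. Planarity gives $f\notin P_{12}$, and by symmetry we may assume $f\notin\{14,15,24,25\}$. The triangles $124$ and $125$ are the two faces at $12$. So the cycle $P_{12}+12$ separates $4$ from $5$. But one of the paths $P_{45}$ and $P_{43}\cup P_{35}$ avoids both $f$ and this cycle, a contradiction. Hence every tight four-connected graph satisfies $x_{12}=0$.

In both cases the face satisfies a further equation and is not a facet.

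*Sufficiency.* The graphs $K-f$ are tight patches without triangular faces. They give (ii) and span the hyperplane within $\mathbb R^K$. For (i), it remains to find, for each nonadjacent pair $u,v$ of nodes of $K$, two tight patches differing only in $uv$.

If $u$ and $v$ have distance at least $k-1$ in $K$, choose $f$ such that $K-f+uv$ is planar; it exists by Theorem 1. This graph has girth at least $k$ and is a patch.

For closer pairs, call a cycle of $K$ *basic* if it is a subdivided triangle of $K_5$ or a subdivided 4-cycle of $K_{3,3}$. A basic cycle $C$ bounds a face in some embedding of $K-f$ whenever $f$ lies on a path $P_{ij}$ with exactly one end on $C$.

For (a), let $u,v$ have distance two. It suffices to choose such $C$ and $f$ so that $u$, $v$ and all their common neighbours in $K-f$ lie on $C$. Drawing $uv$ inside the face bounded by $C$ then makes every triangle a face. The choices are as follows.

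- If $u,v$ have only one common neighbour in $K$, take a basic cycle through that path of length two.
- Otherwise, for $K_{3,3}$, the nodes $u,v$ are opposite on an unsubdivided basic cycle $C$. Let $f$ be the edge at $u$ outside $C$.
- Otherwise, for $K_5$, suppose that $u$ or $v$ is not a branch node. Then they have exactly two common neighbours, and the resulting 4-cycle is basic. Take it as $C$.
- In the remaining case, say $u=1$ and $v=2$. By hypothesis, some branch node other than these, say $5$, is not a common neighbour. Take $C$ through $1,2,4$, and let $f$ be the first edge of $P_{13}$.

For (b), $K$ has girth at least nine, and every path of length at most three lies on a basic cycle $C$. Choose $f$ so that $C$ bounds a face. For a path $uav$, draw $uv$ in this face. For a path $uabv$, first draw $ub$ and then $uv$.

At each stage, a cycle of length at most four cannot use an edge of $K$ outside the path. Otherwise, replacing the new edges by subpaths would give a cycle of length at most seven in $K$. So the only short chordless cycles are the new triangular faces. All these graphs are therefore tight 5-patches, and Theorem 7 applies. □

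Several cases remain open. For $k=3$ we have no full classification of the facets whose support is spanning and contains triangles. For $k=4,5$ our facet criterion does not cover supports with more than $n/91$ nodes, and for $k=5$ we have proved only its sufficiency.

## References

[A+25] Akitaya, H.A., J. Dallant, E.D. Demaine, M. Kaufmann, L. Kleist, F. Stock, C.D. Tóth, and T. Ueckerdt: The price of connectivity augmentation on planar graphs. arXiv:2509.01096 (2025)

[Bay82] Baybars, I.: On $k$-path Hamiltonian maximal planar graphs. Discrete Math. 40 (1982) 119–121

[BKK97] Biedl, T., G. Kant, and M. Kaufmann: On triangulating planar graphs under the four-connectivity constraint. Algorithmica 19 (1997) 427–446

[BP17] Biedl, T., and C. Pennarun: 4-connected planar graphs are in $B_3$-EPG. arXiv:1710.04583 (2017)

[CW18] Chimani, M., and T. Wiedera: Cycles to the rescue! Novel constraints to compute maximum planar subgraphs fast. Proc. ESA (2018), Article 19

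[DJ97] De Simone, C., and M. Jünger: On the two-connected planar spanning subgraph polytope. Discrete Appl. Math. 80 (1997) 223–229

[GUW01] Gao, Z., J. Urrutia, and J. Wang: Diagonal flips in labelled planar triangulations. Graphs Combin. 17 (2001) 647–657

[Har62] Harary, F.: The maximum connectivity of a graph. Proc. Nat. Acad. Sci. USA 48 (1962) 1142–1146

[Hic08] Hicks, I.V.: New facets for the planar subgraph polytope. Networks 51 (2008) 120–132

[JM95] Jünger, M., and P. Mutzel: The polyhedral approach to the maximum planar subgraph problem: New chances for related problems. Proc. GD '94, LNCS 894 (1995) 119–130

[JM96] Jünger, M., and P. Mutzel: Maximum planar subgraphs and nice embeddings: Practical layout tools. Algorithmica 16 (1996) 33–59

[Kan93] Kant, G.: Algorithms for Drawing Planar Graphs. Ph.D. thesis, Utrecht University (1993)

[Mut94] Mutzel, P.: $s$-Chorded cycle graphs and their relation to the planar subgraph polytope. Technical Report 94-161, Universität zu Köln (1994)

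[Mut95] Mutzel, P.: A polyhedral approach to planar augmentation and related problems. Proc. ESA '95, LNCS 979 (1995) 494–507

[Whi33] Whitney, H.: 2-isomorphic graphs. Amer. J. Math. 55 (1933) 245–254
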